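\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\Tr{{\mathsf T}}
\def\bx{{\boldsymbol x}}
\def\cF{{\mathcal F}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cP{{\mathcal P}}
\def\sX{{\mathsf X}}
\def\sQ{{\mathsf Q}}
\def\sB{{\mathsf B}}
\def\fa{{\mathfrak a}}
\def\fg{{\mathfrak g}}
\def\fh{{\mathfrak h}}
\def\fj{{\mathfrak j}}
\def\fl{{\mathfrak l}}
\def\fn{{\mathfrak n}}
\def\fv{{\mathfrak v}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Horizon-Free Rademacher Complexity of Neural ODEs\\ via a Canonical Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

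\begin{document}
\maketitle

\begin{abstract}
We determine which controllable analytic neural ODEs generalize when neither the time horizon nor the size of the control is restricted. Every such driftless control-affine system on $\Reals^n$ decomposes canonically into three parts: a system with a finite-dimensional Lie algebra, finitely many scalar equations, and a free part along which the points of almost every finite sample can be moved independently. The main result identifies the Rademacher complexity of the unrestricted model, up to $O(N^{-1/2})$, with an average oscillation of the output function along the free part. For a nonzero compactly supported Lipschitz output, the complexity is therefore either $O(N^{-1/2})$ uniformly in the horizon or bounded away from zero, and the vector fields near any one point decide which. For a net with a trainable bias and a saturated linear output, it either tends to zero or equals one. Examples include bilinear systems and Hopfield nets.
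\end{abstract}

\section{Introduction}

A neural ODE \citep{chen} takes an initial condition as its input and reads an output from the terminal state. Its weights form a control signal. The theory of these models has developed along two lines. One bounds the generalization error under restrictions on the weights and on the time horizon \citep{marion,hanson,huang}. The other removes the restrictions and shows that particular architectures can interpolate finite data sets \citep{cuchiero,agrachev,cai}. For families of vector fields that are invariant under affine maps, \citet{cheng} show that any nonlinearity is enough for interpolation. \citet{alvarez} discuss the tension between the two lines and construct particular interpolating controls that also generalize.

The starting point of this work is the bound of \citet{hanson}. For a system with $m$ controls of magnitude at most $M$ on $[0,T]$, they use the Chen--Fliess series to bound the Rademacher complexity by $N^{-1/2}\sum_k (mMT)^k\Lambda_k/k!$, where $\Lambda_k$ bounds the iterated Lie derivatives of the output. Their estimate grows exponentially in $MT$ for bilinear systems, and in their other examples it is finite only for small $MT$. They point to the short horizon as a barrier and suggest that structure in the system should give better results. This raises the question of exactly which structure makes $M$ and $T$ irrelevant, and what happens without it.

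We answer this question for controllable analytic systems on $\Reals^n$. Two mechanisms can limit the capacity of a flow for all time. The flow may be confined to a finite-dimensional Lie group, or it may have to preserve the order of points on a line. We prove that there is no third mechanism. Once the coordinates governed by these two are factored out, the remaining coordinates of almost every sample, of any size, can be assigned almost arbitrary values. We also prove that both mechanisms give the rate $N^{-1/2}$ uniformly in the horizon. For Lie groups this is a global statement, which is false on a cylinder. Together, the two results give a formula for the Rademacher complexity of the unrestricted model. To our knowledge, no necessary and sufficient condition for horizon-free generalization was previously known.

Several ingredients have precedents. Orbits of finite-dimensional groups on large samples were studied by \citet{boutin}, and \citet{guillemin} gave a formal structure theory for transitive Lie algebras; we do not use either. Lemma~\ref{lem:scalar} adapts the classical bound on abelian relations in web geometry \citep{pereira}. Lemma~\ref{lem:wall} adapts the propagation of jets along Segre varieties in CR geometry \citep{ber}. The use of o-minimality to bound the capacity of neural nets goes back to \citet{macintyre}.

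Section~\ref{sec:decomposition} constructs the decomposition. Section~\ref{sec:main} sets up the learning problem and proves the complexity formula and its consequences. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Canonical decomposition}\label{sec:decomposition}

\subsection{Control-affine systems}

Following \citet{hanson}, we work with driftless systems
\begin{equation}\label{eq:system}
\dot x(t)=\sum_{i=1}^m u_i(t)\,g_i(x(t)),\qquad x(0)=x_0\in\Reals^n,\qquad y=h(x(T)).
\end{equation}
Let $\fg$ be the Lie algebra generated by $g_1,\dots,g_m$. We make two standing assumptions.
\begin{enumerate}
\item[(A1)] The $g_i$ are real analytic, and solutions exist for all time under bounded measurable controls.
\item[(A2)] The fields in $\fg$ span $\Reals^n$ at every point.
\end{enumerate}
Given (A1), condition (A2) is equivalent to controllability of a single state. It holds whenever the model has a \emph{trainable bias}, meaning that the constant fields $\partial_1,\dots,\partial_n$ are among the $g_i$. A system whose Lie algebra is finite-dimensional is called a \emph{Lie system}.

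Let $G$ be the group generated by the flows $e^{tg_i}$. Both $G$ and $\fg$ act diagonally on samples $\bx=(x_1,\dots,x_N)\in\Reals^{nN}$. For a subspace $\fv\subset\fg$, write $\fv(\bx):=\{(V(x_1),\dots,V(x_N)):V\in\fv\}$. We use two standard facts.
\begin{enumerate}
\item[(F1)] By the orbit theorem \citep{nagano,sussmann}, each orbit $G\bx$ is an immersed submanifold. Its tangent space at $\bx$ is $\fg(\bx)$, and is also spanned by the fields $\phi_*g_i$, $\phi\in G$. Trajectories of fields tangent to the orbits stay in one orbit, and so do trajectories under measurable controls. By (A2), $G$ is transitive on $\Reals^n$.
\item[(F2)] Let $\fa$ be an ideal of $\fg$ and let $V\in\fa$. The pullback $V_t=(e^{tg_i})^*V$ is analytic in $(t,x)$, and its $t$-derivatives at $t=0$ lie in $\fa$. Hence a linear relation among values and derivatives at finitely many points holds for every $V_t$ if it holds on $\fa$. In particular, $d\phi\,\fa(\bx)=\fa(\phi\bx)$ for all $\phi\in G$.
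\end{enumerate}

\begin{theorem}\label{thm:decomposition}
There are a contractible analytic manifold $\sQ$, an integer $k\ge0$, and an analytic submersion
\[
\pi=(p,\theta_1,\dots,\theta_k):\Reals^n\to\sQ\times\Reals^k
\]
with the following properties.
\begin{enumerate}[(i)]
\item The map $\pi$ is a smooth fiber bundle with contractible fibers over its open image $\sB$.
\item A simply connected Lie group $L$ acts transitively and analytically on $\sQ$. Each $\phi\in G$ satisfies $p\circ\phi=\gamma\circ p$ and $\theta_j\circ\phi=\tau_j\circ\theta_j$ for some $\gamma\in L$ and increasing maps $\tau_j:\Reals\to\Reals$.
\item For every $N$ and almost every $\bx\in\Reals^{nN}$, the orbit $G\bx$ contains a relatively open subset of full measure in the product of fibers $\prod_{i=1}^N\pi^{-1}(\pi(x_i))$.
\end{enumerate}
\end{theorem}

In terms of $\xi=p(x)$, the $\theta_j$, and a fiber coordinate $z$, the system reads
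\begin{equation}\label{eq:normal}
\dot\xi=\sum_i u_i\,\bar g_i(\xi),\qquad
\dot\theta_j=\sum_i u_i\,a_{ij}(\theta_j),\qquad
\dot z=\sum_i u_i\,b_i(\xi,\theta,z),
\end{equation}
where the first equation is a Lie system. Any of the three parts may be absent. The construction of the fibers involves no choices. We carry it out in the next three subsections.

\subsection{The Lie part}

The first lemma turns invariant distributions into global quotients.

\begin{lemma}\label{lem:fibration}
Let $\Delta$ be a $G$-invariant involutive analytic distribution on $\Reals^n$. Its leaves are the fibers of an analytic submersion $\Reals^n\to\Reals^n/\Delta$, which is a smooth fiber bundle with contractible base and fibers.
\end{lemma}

\begin{proof}
The fields $\phi_*g_i$ are complete, preserve $\Delta$, and span every tangent space. A foliation of a connected manifold with this property is called transversally complete. By the structure theorem of \citet{molino77} (see also \citealp[Section~4.5]{molino88}), its leaf closures are the fibers of a locally trivial fibration, and on each fiber it is a Lie foliation with dense leaves.

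Let $\Sigma$ be the fiber of this fibration and $W$ its base. Since $\Sigma$ is connected, $W$ is simply connected. Fix a coefficient field, and let $a,b$ be the top degrees in which $W,\Sigma$ have nonzero homology. The term $H_a(W)\otimes H_b(\Sigma)$ survives in the Serre spectral sequence, so $a=b=0$. This holds for every field. Thus $W$ is contractible, and so is $\Sigma$.

On a simply connected manifold, the leaves of a Lie foliation are the components of the level sets of a submersion to a Lie group. Dense leaves force this submersion to be constant, so $\Sigma$ is a single leaf. Analytic transversals provide analytic charts on $W$.
\end{proof}

Next we isolate the directions that survive any finite number of linear constraints on $\fg$.

\begin{lemma}\label{lem:ideal}
There is an ideal $\fj\subset\fg$ of finite codimension such that $D(x):=\fj(x)$ is a $G$-invariant involutive distribution of constant rank, and
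\begin{equation}\label{eq:persistence}
\fv(x)\supset D(x)\ \text{ on a dense open set, for every subspace $\fv\subset\fg$ of finite codimension.}
\end{equation}
\end{lemma}

\begin{proof}
Define the rank of $\fv$ as $\max_x\dim\fv(x)$. By analyticity it is attained on a dense open set. Let $d$ be the least rank of a subspace of finite codimension. Among the subspaces of rank $d$, let $\fj$ have the least codimension.

If $\fv$ has finite codimension, then $\fv\cap\fj$ has rank $d$. This gives \eqref{eq:persistence}. If $V\in\fg$ satisfies $V(x)\in\fj(x)$ on a dense open set, then $\fj+\Reals V$ has rank $d$, so $V\in\fj$. These two observations also show that $\fj$ is unique.

Fix $U\in\fg$. The space $\fv=\{V\in\fj:[U,V]\in\fj\}$ has finite codimension. On a dense open set, every $V\in\fj$ is therefore locally of the form $\sum_l f_lV_l$ with $V_l\in\fv$. There,
\[
[U,V]=\sum_l (Uf_l)V_l+\sum_l f_l[U,V_l]
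\]
takes values in $\fj(x)$, so $[U,V]\in\fj$. Thus $\fj$ is an ideal. By (F2), $D$ is invariant, and by transitivity its rank is constant. It is involutive because $\fj$ is a subalgebra.
\end{proof}

Let $p:\Reals^n\to\sQ:=\Reals^n/D$ be the quotient map, and let $q:=\dim\sQ$. The $g_i$ project to complete fields on $\sQ$, which generate the finite-dimensional Lie algebra $\fl\cong\fg/\fj$. By a theorem of \citet{palais}, a finite-dimensional Lie algebra generated by complete fields integrates to an action of the corresponding simply connected Lie group $L$. This action is analytic and transitive, so $\sQ=L/H$ for a closed subgroup $H$. Since $\sQ$ is simply connected, $H$ is connected.

\subsection{The scalar part}

Consider an analytic function $\theta$ near a point $x$ such that $d\theta(x)$ does not vanish on $D(x)$ and
\[
d(V\theta)\wedge d\theta=0\qquad\text{for all }V\in\fg .
\]
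The identity says that each $V\theta$ is locally a function of $\theta$. We call the germ at $x$ of the foliation $\{\theta=\text{const}\}$ a \emph{scalar germ}.

\begin{lemma}\label{lem:scalar}
There are analytic submersions $\theta_1,\dots,\theta_k$ of $\Reals^n$ onto $\Reals$, with connected level sets, that define exactly the scalar germs at every point. Each of the $k$ foliations is $G$-invariant, and the restrictions $d\theta_j|_D$ are linearly independent everywhere.
\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_r$ define distinct scalar germs at a point, on a common small connected neighborhood. We claim that the $d\theta_j|_D$ are independent somewhere in this neighborhood. If not, pass to a minimal subfamily that is dependent everywhere, and keep the same notation. Near a generic point $x$ we then have $\sum_j c_j\,d\theta_j|_D=0$, where the $c_j$ are analytic, $c_j(x)\ne0$, and the covectors $d\theta_j(x)$ are pairwise nonproportional.

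Let $V\in\fj$ vanish to order at least $r$ at $x$. Then $\sum_jc_j\,V\theta_j=0$. Suppose that the functions $V\theta_j$ are not all identically zero, and let $l\ge r$ be their least order of vanishing at $x$. Since $V\theta_j$ is a function of $\theta_j$, the terms of degree $l$ give a nontrivial relation
\[
\sum_{j=1}^r\lambda_j\,\bigl(d\theta_j(x)\bigr)^l=0 .
\]
No such relation exists. To isolate one term, apply $r-1$ constant directional derivatives, each of which kills one of the other linear forms but not the chosen one. Hence $V\theta_1\equiv0$ for all $V$ in a subspace of finite codimension. This contradicts \eqref{eq:persistence} and proves the claim.

There are thus at most $n$ scalar germs at any point. By (F2) with $\fa=\fg$, elements of $G$ carry scalar germs to scalar germs, so their number $k$ does not depend on the point. Distinct scalar germs at one point define distinct scalar germs at all nearby points, by analyticity. The germs therefore form a $k$-sheeted covering of $\Reals^n$, which must be trivial.

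Its sheets are $k$ global foliations. Each is preserved by the fields $g_i$, and hence by $G$. By Lemma~\ref{lem:fibration}, each is given by a map $\theta_j$ onto a contractible one-dimensional manifold, which we identify with $\Reals$. The set where the $d\theta_j|_D$ are independent is nonempty and invariant, so it is all of $\Reals^n$.
\end{proof}

\subsection{The free part}

Define the invariant involutive distribution
\begin{equation}\label{eq:E}
E:=D\cap\ker d\theta_1\cap\dots\cap\ker d\theta_k=\ker d\pi .
\end{equation}
Property \eqref{eq:persistence} will show that the points of a generic sample can be moved independently along $D$ by small amounts. A lower bound on Rademacher complexity needs large motions, and these may be blocked by an invariant hypersurface, as happens when two points on a line try to cross. The next lemma shows that no such hypersurface blocks motion along $E$.

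\begin{lemma}\label{lem:wall}
Let $W\subset\Reals^{nN}$ be an analytic submanifold of codimension one to which every field in $\fg$ is tangent. Then $E(x_1)\times\dots\times E(x_N)\subset T_{\bx}W$ for all $\bx\in W$.
\end{lemma}

\begin{proof}
Suppose not. After permuting the factors, write $\bx=(x,w)$ with $x\in\Reals^n$, where some direction in $E(x)$ is transverse to $W$. Choose local analytic coordinates $x=(r,v)\in\Reals\times\Reals^{n-1}$ such that $\partial_r$ is a section of $E$ transverse to $W$. Locally $W=\{r=f(v,w)\}$, with $v$ in a ball about $0$. Tangency of $V\in\fg$ means that
\begin{equation}\label{eq:tangency}
V^r(f(v,w),v)-\partial_vf(v,w)\cdot V^v(f(v,w),v)=\partial_wf(v,w)\cdot V(w).
\end{equation}
By (A2), the left side cannot vanish for all $V$ at any point. Thus $N\ge2$, and $\partial_wf$ is nowhere zero.

Let $A_l(w)$ be the span of the covectors $\partial_v^\beta\partial_wf(0,w)$ with $|\beta|\le l$. Choose $l$ and $w_0$ to maximize its dimension. For $w$ near $w_0$, the space $A_l(w)$ contains these covectors for every $\beta$. By analyticity,
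\begin{equation}\label{eq:span}
\partial_wf(v,w)\in A_l(w)\qquad\text{for all }v .
\end{equation}
Restrict $w$ to a small box about $w_0$, with coordinates $w=(s,w')$ such that $s=f(0,w)$.

Fix $s$, and let $\fv$ consist of the fields whose $l$-jet vanishes at $(r,v)=(s,0)$. This subspace has finite codimension and does not depend on $w'$. Take $V\in\fv$ and any $w'$. As a function of $v$, the left side of \eqref{eq:tangency} has zero $l$-jet at $0$. Hence $A_l(w)$ annihilates $V(w)$. By \eqref{eq:span}, the right side of \eqref{eq:tangency} vanishes for all $v$, and so does the left side. Consequently,
\[
\partial_r\notin\fv(x)\qquad\text{at every point }x=(f(v,s,w'),v).
\]
If $\partial_{w'}f$ were nonzero somewhere, these points would fill an open set. Since $\partial_r\in D$, this would contradict \eqref{eq:persistence}.

Therefore $f=f(v,s)$, with $f(0,s)=s$. Solving $r=f(v,s)$ for $s$ near $v=0$ gives $W=\{\theta(x)=s\}$ locally, where $\partial_r\theta\ne0$. Tangency now reads $V\theta(x)=V^s(\theta(x),w')$. Fixing $w'$ shows that $\theta$ defines a scalar germ. By Lemma~\ref{lem:scalar} and \eqref{eq:E}, $d\theta$ vanishes on $E$. This contradicts $\partial_r\theta\ne0$.
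\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
Let $E_0=D$ and $E_j=E_{j-1}\cap\ker d\theta_j$. Lemma~\ref{lem:fibration} applies to each $E_j$. A leaf of $E_{j-1}$ projects to a connected one-dimensional submanifold of $\Reals^n/E_j$. On this curve $\theta_j$ has no critical point, so it is injective. By induction, the fibers of $(p,\theta_1,\dots,\theta_j)$ are exactly the leaves of $E_j$. The case $j=k$ gives (i). Part (ii) follows from the construction, since flows on a line are increasing.

For (iii), let
\[
Z_N:=\{\bx\in\Reals^{nN}:\fj(\bx)\ne D(x_1)\times\dots\times D(x_N)\}.
\]
This set is the common zero set of a family of analytic minors, so it is a closed analytic set. It is invariant by (F2). It is proper by induction on $N$: the fields in $\fj$ that vanish at $x_1,\dots,x_{N-1}$ have finite codimension, so they span $D(x_N)$ for generic $x_N$.

Take a locally finite Whitney stratification of $Z_N$ by analytic submanifolds. A stratum $W$ of codimension one in $\Reals^{nN}$ is open in $Z_N$. Since $Z_N$ is a union of orbits, every field in $\fg$ is tangent to $W$. Let $\Pi:\Reals^{nN}\to\sB^N$ apply $\pi$ to each point. Lemma~\ref{lem:wall} gives $\ker d\Pi\subset TW$, so every point of $W$ is critical for $\Pi|_W$.

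By Sard's theorem, almost every point of $\sB^N$ is a regular value of $\Pi$ on every stratum. The fiber $\Lambda$ over such a point misses the strata of codimension one. It meets the other strata in submanifolds of codimension at least two in $\Lambda$. Since $\Lambda$ is connected, $\Lambda\setminus Z_N$ is connected, open, and of full measure in $\Lambda$.

Outside $Z_N$ we have $\ker d\Pi\subset\fj(\bx)\subset\fg(\bx)$. By (F1), the connected set $\Lambda\setminus Z_N$ lies in one orbit. Since $\Pi$ is a submersion, almost every $\bx$ belongs to a set of this form.
\end{proof}

Theorem~\ref{thm:decomposition} also characterizes generic interpolation. Almost every sample can be steered to almost every target, for every $N$, if and only if $\sB$ is a point. Sufficiency is part (iii). For necessity, note that a scalar coordinate preserves the order of two points, and that the $L$-orbits in $\sQ^N$ are null sets once $Nq>\dim L$.

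\section{Main result}\label{sec:main}

Let $X_1,\dots,X_N$ be drawn independently from a probability measure $\mu$ on a compact set $\sX\subset\Reals^n$. With independent random signs $\epsilon_i$, the empirical Rademacher complexity of a class $\cF$ is
\[
\cR_N(\cF):=\Ex_\epsilon\left[\sup_{\varphi\in\cF}\frac1N\Bigl|\sum_{i=1}^N\epsilon_i\varphi(X_i)\Bigr|\right].
\]
For bounded Lipschitz losses, it bounds the excess risk of empirical risk minimization \citep[see][Section~3]{hanson}.

Let $\cF_{M,T}$ consist of the maps $x_0\mapsto h(x(T))$ generated by measurable controls with $|u_i|\le M$. These classes increase with $MT$, and we denote their union by $\cF_\infty$. By (F1),
\[
\cR_N(\cF_\infty)=\sup_{M,T}\cR_N(\cF_{M,T})=\cR_N(\{h\circ\phi:\phi\in G\}).
\]
By controllability this is infinite for an unbounded output, so we take $h$ bounded and continuous. For $b\in\sB$, let $h^+(b)$ and $h^-(b)$ be the supremum and infimum of $h$ on $\pi^{-1}(b)$, and put
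\[
\omega:=\tfrac12(h^+-h^-)\circ\pi .
\]
Call $h$ \emph{admissible} if each of $h^+$ and $h^-$ is locally Lipschitz and is constant outside a compact subset of $\sB$. Every compactly supported Lipschitz function on $\Reals^n$ is admissible. Indeed, in a local trivialization of $\pi$ it is locally Lipschitz in the base variable, uniformly over the fiber.

\begin{theorem}\label{thm:main}
Let $h$ be admissible. There is a constant $C$, depending only on the system, $h$, and $\sX$, such that for all $N$,
\begin{equation}\label{eq:empirical}
\hat\rho\le\cR_N(\cF_\infty)\le\hat\rho+\frac{C}{\sqrt N},\qquad
\hat\rho:=\sup_{\phi\in G}\frac1N\sum_{i=1}^N\omega(\phi X_i).
\end{equation}
The upper bound holds for every sample in $\sX$, and the lower bound for Lebesgue-almost every sample. If $\mu$ has a density, then
\begin{equation}\label{eq:expected}
\rho\le\Ex\cR_N(\cF_\infty)\le\rho+\frac{C}{\sqrt N},\qquad
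\rho:=\sup_{\phi\in G}\int\omega\circ\phi\,d\mu .
\end{equation}
Moreover, $\rho=0$ if and only if $h$ is constant on the fibers of $\pi$.
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Let $h\not\equiv0$ be Lipschitz with compact support, and let $\mu$ have a density. The following are equivalent.
\begin{enumerate}[(a)]
\item $\inf_N\Ex\cR_N(\cF_\infty)=0$.
\item There is a $C$ such that $\cR_N(\cF_{M,T})\le C/\sqrt N$ for all $M,T,N$ and all samples in $\sX$.
\item $E=0$.
\item Near some point there are analytic coordinates in which \eqref{eq:system} consists of a Lie system and decoupled scalar equations, as in \eqref{eq:normal} with no variable $z$.
\end{enumerate}
\end{corollary}

For a model with a trainable bias, we can also treat a linear output followed by a saturation. In this case $G$ contains the translations, so $D$, $\ker d\theta_j$, and $E$ are constant subspaces of $\Reals^n$. We may then take $\pi$ to be linear, with $\sQ=\Reals^q$.

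\begin{theorem}\label{thm:zeroone}
Suppose that the model has a trainable bias and that $\mu$ has a density. Let $h(x)=\psi(c^\Tr x)$, where $\psi$ is continuous and nondecreasing with $\psi(\pm\infty)=\pm1$.
\begin{enumerate}[(a)]
\item If $c\not\perp E$, then $\cR_N(\cF_\infty)=1$ almost surely for every $N$.
\item If $c\perp E$, then $\Ex\cR_N(\cF_\infty)\to0$. If $c\perp D$, then $\cR_N(\cF_\infty)\le C/\sqrt N$ for every sample in $\sX$.
\end{enumerate}
\end{theorem}

The upper bounds need three lemmas. The difficulty is that $L$ need not be compact, and finitely many unbounded parameters can have infinite capacity, as the family $\sin(tx)$ shows. We rule out such oscillation using o-minimality; see \citet{dries} for background.

Let $\cS$ be the real field with restricted analytic functions and the exponential, which is o-minimal \citep{driesmiller}. Its Pfaffian closure $\cP$ is o-minimal as well \citep{speissegger}. A $C^2$ function on an open cell is $\cP$-definable if its differential is $\cS$-definable, because its graph is a Rolle leaf.

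Consider an analytic map $F$ from an $\cS$-definable analytic manifold to a Lie group. Call $F$ \emph{tame} if the matrix function $\Ad F$ and the one-form $F^{-1}dF$ are $\cS$-definable. The identity
\[
(F_1F_2)^{-1}d(F_1F_2)=(\Ad F_2)^{-1}F_1^{-1}dF_1+F_2^{-1}dF_2
\]
shows that pointwise products and inverses of tame maps are tame. A map on a bounded open cube is tame if it extends analytically to a neighborhood of the closed cube.

\begin{lemma}\label{lem:pfaff}
Let $H$ be a closed connected subgroup of a Lie group $\Gamma$. Suppose that no free circle action on $\Gamma/H$ commutes with $\Gamma$. Then $F^{-1}(H)$ is $\cP$-definable for every tame map $F$ into $\Gamma$.
\end{lemma}

\begin{proof}
Let $\fh$ be the Lie algebra of $H$, and let $\fn$ be its normalizer in the Lie algebra of $\Gamma$. The closed subgroup
\[
H_1:=\{\gamma\in\Gamma:(\Ad\gamma-1)\fn\subset\fh\}
\]
contains and normalizes $H$. Its Lie algebra $\fh_1$ lies in $\fn$, so $[\fh_1,\fh_1]\subset\fh$. Write $H_1^\circ$ for its identity component. The connected abelian group $H_1^\circ/H$ acts freely on $\Gamma/H$ from the right, commuting with $\Gamma$. It therefore contains no circle. Hence $H$ is the kernel of a homomorphism $\chi:H_1^\circ\to\Reals^r$.

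The set $F^{-1}(H_1)$ is $\cS$-definable, since membership depends only on $\Ad F$. Partition it into finitely many $C^2$ cells. Each cell is mapped into one component of $H_1$. On a cell mapped into $H_1^\circ$, the function $\chi\circ F$ has the $\cS$-definable differential $d\chi_1(F^{-1}dF)$. Identifying the cell with an open cell or a point, we see that $\chi\circ F$ is $\cP$-definable. The union of the zero sets of these functions is $F^{-1}(H)$.
\end{proof}

Return to $\sQ=L/H$, and let $I=(-1,1)^q$. By a \emph{chart} we mean an analytic map $s$ from a neighborhood of $\bar I$ to $L$ such that $t\mapsto s(t)H$ is a diffeomorphism onto an open set.

\begin{lemma}\label{lem:definable}
\begin{enumerate}[(a)]
\item For any two charts $s,\tilde s$, the sets $\{(t,\tilde t)\in I^2:\gamma s(t)H=\tilde s(\tilde t)H\}$, $\gamma\in L$, all belong to one $\cP$-definable family.
\item If the model has a trainable bias, then the graphs of the maps $\gamma:\Reals^q\to\Reals^q$, $\gamma\in L$, over any fixed bounded cube all belong to one $\cP$-definable family.
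\end{enumerate}
\end{lemma}

\begin{proof}
The real algebraic group $\Aut(\fl)$ acts on $L$, because $L$ is simply connected. Its inclusion in $L\rtimes\Aut(\fl)$ is tame, since the adjoint action and the form $\alpha^{-1}d\alpha$ are rational in $\alpha$. Let $a$ be a map from a bounded open cube to $L$ that extends analytically beyond the closed cube. Then
\begin{equation}\label{eq:conjugate}
(\alpha,t)\longmapsto\alpha(a(t))=\alpha\,a(t)\,\alpha^{-1}
\end{equation}
is tame as a map into $L\rtimes\Aut(\fl)$. It is therefore tame as a map into any closed subgroup containing $L$.

(a) Suppose that the set associated with $\gamma$ contains a point $(t_0,\tilde t_0)$. Then $\gamma=\tilde s(\tilde t_0)\,\eta\,s(t_0)^{-1}$ with $\eta\in H$. For $\alpha=\Ad\eta$, the set consists of the $(t,\tilde t)$ such that
\[
F(\alpha,t_0,\tilde t_0,t,\tilde t):=\tilde s(\tilde t)^{-1}\tilde s(\tilde t_0)\,\alpha\bigl(s(t_0)^{-1}s(t)\bigr)\in H .
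\]
The map $F$ is tame on $\Aut(\fl)\times I^4$. No circle acts freely on the contractible manifold $\sQ$. Otherwise, the quotient by its element of order two would be a finite-dimensional $K(\mathbb Z/2,1)$, whereas such a space has nonzero homology modulo two in every degree. Now apply Lemma~\ref{lem:pfaff}.

(b) The target point is now unbounded, so we first remove the oscillating part of the adjoint action. Let $H$ be the stabilizer of $0$, and let $s:\Reals^q\to L$ be the homomorphism for which $s(\xi)$ translates by $\xi$. Decompose $\fl\otimes\mathbb C$ into the joint generalized eigenspaces of the maps $\Ad s(\xi)$. The eigenvalues have the form $e^{\lambda(\xi)}$ with $\lambda$ linear. Let $R(\xi)$ multiply the corresponding space by $e^{\mathrm i\operatorname{Im}\lambda(\xi)}$.

The exponents $\lambda$ add under brackets and occur in conjugate pairs, so $R(\xi)\in\Aut(\fl)$. The closure $K$ of $R(\Reals^q)$ is a compact torus, and hence a real algebraic group. It fixes every $s(\xi)$. In $\Gamma:=L\rtimes K$, the subgroup $A:=s(\Reals^q)\times K$ is thus abelian, and it acts simply transitively on $\Gamma/H$.

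A transformation commuting with a simply transitive abelian group belongs to that group. A circle action commuting with $\Gamma$ therefore comes from a compact subgroup of $A$, which lies in $K$. Since $\fl$ acts faithfully on $\sQ$, an element of $K$ whose action commutes with that of $L$ is the identity. So Lemma~\ref{lem:pfaff} applies to $\Gamma/H$.

The homomorphism $\xi'\mapsto R(\xi')s(\xi')^{-1}\in A$ is tame as a map into $\Gamma$. Indeed, its logarithmic derivative is constant. Its adjoint action is trivial on the Lie algebra of $K$, and on $\fl$ its entries are polynomials in $\xi'$ and real exponentials. For $\eta\in H$ and $\alpha=\Ad\eta$, we have $\eta\xi=\xi'$ if and only if
\[
\kappa\,R(\xi')s(\xi')^{-1}\,\alpha(s(\xi))\in H\qquad\text{for some }\kappa\in K,
\]
because projection to $K$ forces $\kappa R(\xi')=1$. By \eqref{eq:conjugate}, the displayed product is tame in $(\kappa,\xi',\alpha,\xi)$ for $\xi$ in a bounded cube. This proves the claim for elements of $H$. Every element of $L$ is an element of $H$ followed by a translation.
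\end{proof}

\begin{lemma}\label{lem:base}
Let $f:\sB\to\Reals$ be locally Lipschitz and constant outside a compact set. There is a $C$ such that $\cR_N(\{f\circ\pi\circ\phi:\phi\in G\})\le C/\sqrt N$ for all $N$ and all samples in $\sX$.
\end{lemma}

\begin{proof}
Subtract the constant and extend $f$ by zero to $\sQ\times\Reals^k$. Cover $p(\sX)$ and the projection of the support of $f$ by finitely many sets $s_a(I)H$, where the $s_a$ are charts. Define a vector-valued function $J$ on $\sQ$ with one block for each chart. Block $a$ equals $t+(2,\dots,2)$ at $s_a(t)H$ for $t\in I$, and equals zero elsewhere.

If $|J(\xi)-J(\xi')|<1$, then $\xi$ and $\xi'$ either lie in a common chart or both lie outside all the charts. Hence
\begin{equation}\label{eq:lipschitz}
|f(\xi,\theta)-f(\xi',\theta')|\le C\bigl(|J(\xi)-J(\xi')|+|[\theta]-[\theta']|\bigr),
\end{equation}
where $[\,\cdot\,]$ clips each coordinate to a sufficiently large fixed interval.

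A definable family in an o-minimal structure has finite VC dimension \citep{laskowski}. By Lemma~\ref{lem:definable}(a), each component of $\xi\mapsto J(\gamma\xi)$, $\gamma\in L$, forms a bounded VC-subgraph class on each chart, and hence on $p(\sX)$. Its metric entropy at scale $\varepsilon\le1$ in $L^2$ of any probability measure is $O(\log(2/\varepsilon))$. Bounded monotone functions, such as the $[\tau_j]$, have entropy $O(1/\varepsilon)$, also uniformly in the measure \citep[Theorems~2.6.7 and~2.7.5]{vdvw}.

By Theorem~\ref{thm:decomposition}(ii) and \eqref{eq:lipschitz}, the class in the statement has uniform entropy $O(1/\varepsilon)$. Since $\int_0^1\varepsilon^{-1/2}d\varepsilon<\infty$, Dudley's entropy integral gives the bound.
\end{proof}

We can now prove the three statements.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\nu:=\frac12(h^++h^-)\circ\pi$. Fix the signs and $\phi\in G$. As the points $z_i$ range independently over the fibers through the $\phi X_i$, the supremum of $|\sum_i\epsilon_ih(z_i)|$ equals $\sum_i\omega(\phi X_i)+|\sum_i\epsilon_i\nu(\phi X_i)|$. Thus, for every sample,
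\begin{equation}\label{eq:identity}
\sup_{\phi\in G}\Bigl|\sum_i\epsilon_ih(\phi X_i)\Bigr|
\le\sup_{\phi\in G}\left(\sum_i\omega(\phi X_i)+\Bigl|\sum_i\epsilon_i\nu(\phi X_i)\Bigr|\right).
\end{equation}
Lemma~\ref{lem:base}, applied to $\frac12(h^++h^-)$, gives the upper bound in \eqref{eq:empirical}.

By Theorem~\ref{thm:decomposition}(iii), the orbit of almost every sample contains a dense subset of the product of its fibers. Each $\phi$ maps fibers onto fibers, so the same orbit contains a dense subset of the product of the fibers through the $\phi X_i$. Since $h$ is continuous, \eqref{eq:identity} is then an equality. This gives the lower bound in \eqref{eq:empirical}.

Clearly $\Ex\hat\rho\ge\rho$. Symmetrization and Lemma~\ref{lem:base} give
\[
\Ex\hat\rho\le\rho+2\,\Ex\cR_N(\{\omega\circ\phi:\phi\in G\})\le\rho+\frac{C}{\sqrt N},
\]
and \eqref{eq:expected} follows after enlarging $C$. If $h$ is constant on fibers, then $\omega=0$ and $\rho=0$. Otherwise, some $\phi$ sends a point in the support of $\mu$ into the open set $\{\omega>0\}$, so $\rho>0$.
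\end{proof}

When $\rho>0$ and $\sX$ has nonempty interior, the failure affects every learning algorithm. Choose an open set $U\subset\sX$, a map $\phi\in G$, and numbers $a<b$ with $h^-<a$ and $h^+>b$ on $\pi(\phi U)$. By the proof above, almost every finite sample in $U$ is shattered with margin $(b-a)/2$. Infinite fat-shattering dimension at a fixed scale rules out distribution-free agnostic learning of $\cF_\infty$ \citep{blw}.

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Theorem~\ref{thm:main} shows that (c) implies (b), and (b) implies (a). Under (a), $h$ is constant on fibers. A fiber is a closed contractible submanifold without boundary, so it is unbounded if its dimension is positive. Since $h$ is nonzero and compactly supported, (c) follows. Also, (c) implies (d) by \eqref{eq:normal}.

Assume (d), with Lie coordinates $\xi$ and scalar coordinates $\vartheta_j$. The fields in $\fg$ with zero $\xi$-component have finite codimension. By \eqref{eq:persistence}, $d\xi$ vanishes on $D$ throughout the coordinate neighborhood. At each point, $d\vartheta_j$ either vanishes on $D$ or defines a scalar germ. In both cases it vanishes on $E$. Thus $E=0$ in this neighborhood, and hence everywhere.
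\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeroone}]
If $c\not\perp E$, then $h^\pm\equiv\pm1$. So $h$ is admissible and $\hat\rho=1$. Since $|h|\le1$, this proves (a).

If $c\perp E$, then $c^\Tr x=c_0^\Tr p(x)+\sum_jc_j\theta_j(x)$ for some coefficients $c_0,c_j$. In the variables $(\xi,\theta)=\pi(x)$, the functions $h\circ\phi$ have the form
\[
\varphi(\xi,\theta)=\psi\Bigl(f_\gamma(\xi)+\sum_jc_j\tau_j(\theta_j)\Bigr),\qquad f_\gamma(\xi):=c_0^\Tr\gamma(\xi).
\]
By Lemma~\ref{lem:definable}(b), the analytic functions $f_\gamma$ belong to one definable family on any bounded cube. If $c\perp D$, the sum over $j$ is absent. The class is then bounded and VC-subgraph, which gives the rate $N^{-1/2}$.

In general, rescale so that $\pi(\sX)$ lies in a unit cube. Let $S_\gamma$ be the union of the zero sets of those first partial derivatives of $f_\gamma$ that do not vanish identically. Within the cube, these sets belong to a definable family of sets of dimension less than $q$. Such sets meet only an $O(\delta)$ fraction of the cubes in a grid of side $\delta$, uniformly over the family \citep[Chapter~5]{yomdin}.

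Take $1/\delta$ to be an integer. On all but an $O(\delta)$ fraction of the $\delta$-cubes in $(\xi,\theta)$, the function $\varphi$ is monotone in each variable. Subdivide such a cube into cubes of side $\delta^2$. The oscillations of $\varphi$ on these telescope along diagonals, so their average is $O(\delta)$.

Each $\varphi$ therefore lies between two step functions on the finer grid, with values in $\delta\mathbb Z\cap[-1,1]$, whose difference has Lebesgue integral $O(\delta)$. There are finitely many such pairs. Since $\pi_*\mu$ has a density, their widths in $L^1(\pi_*\mu)$ are bounded by a quantity $w(\delta)$ that tends to zero with $\delta$. The law of large numbers gives $\limsup_N\Ex\cR_N(\cF_\infty)\le w(\delta)$. Let $\delta\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

The first three examples parallel those of \citet{hanson}, with a trainable bias $b(t)$ added. Throughout, $\sigma:\Reals\to\Reals$ is analytic, bounded, monotone, and nonconstant. It is not an exponential polynomial, because a bounded exponential polynomial is almost periodic. Its derivatives therefore span an infinite-dimensional space.

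\paragraph{Example~1} For the bilinear system
\[
\dot x=\sum_i u_i(t)A_ix+b(t),
\]
the Lie algebra consists of affine fields, so $D=E=0$. For the outputs in Corollary~\ref{cor:dichotomy} and Theorem~\ref{thm:zeroone}, we get $\cR_N(\cF_{M,T})\le C/\sqrt N$ with $C$ independent of $M$ and $T$. Here this can also be seen directly, since the flow maps are affine. Corollary~\ref{cor:dichotomy} extends the bound to every Lie system satisfying (A1) and (A2), and shows that decoupled scalar equations are the only further possibility.

\paragraph{Example~2} Consider any system satisfying (A1) that has a trainable bias. If $E\ne\Reals^n$, then there is a vector $\ell\ne0$ for which one of the following holds:
\begin{itemize}
\item every $\ell^\Tr g_i$ is a function of $\ell^\Tr x$;
\item every $\ell^\Tr g_i$ is an exponential polynomial.
\end{itemize}
If $k\ge1$, the first holds with $\ell^\Tr x=\theta_1(x)$. If $q\ge1$, take $\ell\perp D$. Then $V\mapsto\ell^\Tr V$ vanishes on $\fj$, so the partial derivatives of $\ell^\Tr g_i$ span a finite-dimensional space. This gives the second.

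As an instance, freeze a nonlinear layer and train only a scalar gain and the bias:
\[
\dot x=u(t)\,\sigma(Ax)+b(t).
\]
Suppose that $A$ is invertible and that no row $a_i$ is parallel to the corresponding unit vector $e_i$. For $\ell\ne0$, the function $\sum_i\ell_i\sigma(a_i^\Tr x)$ is not an exponential polynomial, as one sees by varying one of the $a_i^\Tr x$ at a time. Its gradient stays on a fixed line only if exactly one $\ell_i$ is nonzero. That line is then spanned by $a_i$, so it does not contain $\ell$.

Hence $E=\Reals^n$. The model interpolates almost every data set of every size. Every bounded continuous $h$ is admissible, and for almost every sample,
\[
\cR_N(\cF_\infty)=\tfrac12(\sup h-\inf h)+O(N^{-1/2}).
\]

\paragraph{Example~3} Consider a Hopfield net on a directed graph, with loops allowed:
\[
\dot x_i=\sum_{j\to i}u_{ij}(t)\,\sigma(x_j)+b_i(t).
\]
For an edge $j\to i$, the fields $\sigma^{(l)}(x_j)\partial_i$ span an infinite-dimensional subspace of $\fg$. It meets $\fj$ nontrivially, so $e_i\in D$. Suppose also that $j\ne i$. A linear scalar coordinate $\theta$ with $\theta(e_i)\ne0$ would make $\sigma(x_j)$ a function of $\theta(x)$, which is impossible. Hence $e_i\in E$.

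A neuron with no input from another neuron obeys a closed scalar equation. As in the proof of Corollary~\ref{cor:dichotomy}, its coordinate is constant along $E$. Thus
\[
E=\operatorname{span}\{e_i: j\to i\text{ for some }j\ne i\}.
\]
Neurons without inputs form the Lie part, and neurons with only a loop form the scalar part. For the output $\psi(c^\Tr x)$, the complexity equals one if $c$ gives nonzero weight to some neuron fed by another neuron. Otherwise it tends to zero.

\paragraph{Example~4} The hypotheses of the upper bounds cannot simply be dropped. The controllable Lie system
\[
\dot x_1=u_1,\qquad\dot x_2=u_2+u_3x_1
\]
with output $\sin x_2$ realizes $\sin(x_2+tx_1)$ for every $t$. By Kronecker's theorem, $\cR_N(\cF_\infty)=1$ for almost every sample. Some condition on the output at infinity is therefore needed.

Now take $x_2$ modulo $2\pi$, and multiply the output by a cutoff in $x_1$ that equals one on $\sX$. The output becomes compactly supported and the complexity is unchanged. So Corollary~\ref{cor:dichotomy} fails on a cylinder.

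Finally, the Lie system $\dot x=u\,|x|^2(-x_2,x_1)$ on $\Reals^2$ rotates each circle at its own speed. Let $h$ be compactly supported and equal to $x_1$ on a centered disk containing $\sX$. Kronecker's theorem gives $\cR_N(\cF_\infty)=N^{-1}\sum_i|X_i|$ for almost every sample. So the corollary also fails without (A2).

\section{Conclusion}\label{sec:conclusion}

For a controllable analytic neural ODE on $\Reals^n$, horizon-free generalization is decided by one invariant distribution $E$. Across its leaves, the model consists of a Lie group action and monotone scalar maps, and its complexity decays without any restriction on the control. Along its leaves, the model fits random labels with a margin that does not shrink with the sample size. When the output varies along $E$, a Rademacher bound that decays with $N$ must therefore depend on $MT$, whatever method is used to prove it.

The constant in Theorem~\ref{thm:main} comes from o-minimality and is not explicit. Likewise, the lower bound does not say how large $MT$ must be to fit a given sample. Effective versions of both would connect these results to the explicit short-horizon estimates obtained from the Chen--Fliess series. Our proofs also use analyticity and the reversibility of driftless systems. Nonsmooth activations, a drift that cannot be switched off, and state spaces with nontrivial topology are not covered, and Example~4 shows that the last of these will require a global criterion.

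\end{document}
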